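# Pure states of the unperturbed posterior in the sparse stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the posterior distribution of the sparse stochastic block model with any number of communities, any connectivity matrix, and no side information. For every value of the parameters, phase transitions included, it is asymptotically a mixture of boundedly many product measures. These are all lifts of one product measure, which lives on an equitable quotient of the model and is described by a critical point of the replica-symmetric functional. We identify this critical point outside a countable set of signal-to-noise ratios. When the symmetries of the quotient come from those of the model, this determines the limit law of the posterior. We also give a model with no symmetry whose posterior has two pure states with random weights.

## 1 Introduction

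### 1.1 Informal summary of the main results

In the sparse stochastic block model, $N$ vertices receive independent labels with law $\pi$ on $[q]=\{1,\dots,q\}$, and two vertices with labels $a,b$ are linked at rate $tW_{ab}/N$. We study the conditional law of the labels given the graph as $N\to\infty$.

A basic principle of statistical physics holds that the posterior of a well-specified Bayesian problem is replica symmetric [9, 23]. Up to the symmetries of the model, the labels of finitely many typical vertices should be independent under it, with marginals described by a fixed point of belief propagation. The general rigorous versions of this principle concern a modified problem, in which a few labels are revealed [7, 16] or a side channel is added [4, 6]. A small modification is harmless for the mutual information, but it does change the posterior.

For two communities, Dominguez and Mourrat [10, Theorem 1.2] describe the perturbed posterior by a critical point of an explicit functional, along a subsequence and assuming that the free energy converges. They observe that symmetries prevent one from simply dropping the perturbation. They leave the unperturbed problem open, noting that they know of no precise result on it even for dense Gaussian models. We address this problem for all sparse block models.

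The natural guess is that the unperturbed posterior is the average of one product measure over the symmetry group of $(\pi,W)$. This guess is false in general. The correct statement involves *factors* of the model. These are the smaller block models obtained by merging communities, in such a way that merged communities have the same expected number of neighbors in each new class. Our first result is that, for every $(\pi,W,t)$, a sample from the posterior is asymptotically generated as follows.

1. Draw a labeling from a single product measure on a factor.
2. Choose one of the finitely many ways to realize this factor as a quotient of $(\pi,W)$.
3. Split the merged communities independently according to the prior.

There is no exceptional parameter. Even at a first-order transition, where the phase may depend on the graph, the posterior of a given graph does not mix phases that carry different amounts of information.

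Our second result identifies the factor and the fixed point for all but countably many $t$. It confirms the natural guess, with an explicit limit, for every two-community model, for the symmetric model with any number of communities, and for all models with distinct expected degrees. Our third result says that a small amount of side information does nothing beyond selecting a state. Finally, a factor can be more symmetric than the model itself. We show that such a hidden symmetry can make the overlap distribution fail to be self-averaging, although the problem is Bayes-optimal.

Some results on unperturbed posteriors were already available. Coja-Oghlan and Perkins [8] decompose Gibbs measures on random factor graphs into Bethe states. The number of states there depends on the accuracy required, and the states are not compared with one another. Mossel, Sly and Sohn [19] show that weak recovery is impossible exactly when posterior samples are nearly orthogonal, which corresponds to the trivial factor. For two symmetric communities, the optimal accuracy is determined in [17, 22]. The role of symmetries is discussed from a physics viewpoint in [20]. Factors are the equitable quotients familiar from the theory of fractional isomorphism [12].

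Our starting point is that the graph supplies its own perturbation. Adding $o(\sqrt N)$ edges is invisible in total variation, yet these edges would distinguish any two states that predict edges differently. This is in the spirit of stochastic stability [1] and of the fluctuation arguments of [3, 5]. A cavity computation then shows that all states give the same likelihood to the neighborhood of a new vertex, and an algebraic argument turns this equality into an isomorphism of factors.

### 1.2 Precise statement of the main results

A *model* is a pair $(\pi,W)$, where $\pi$ is a probability vector on $[q]$ with positive entries and $W$ is a symmetric matrix with non-negative entries. Zeros are allowed, so planted colorings are included. The labels $\sigma^*_1,\dots,\sigma_N^*$ are i.i.d. with law $\pi$. Given the labels, the graph $\mathbf G$ with parameter $t$ has independent edge multiplicities
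$$\mathbf G_{ij}\sim\mathrm{Poi}\big(tW(\sigma^*_i,\sigma^*_j)/N\big),\qquad i<j .$$
Remark 2.3 transfers the results to Bernoulli edges. The posterior is the Gibbs measure with partition function
$$\mathcal Z:=\sum_{\sigma\in[q]^N}\prod_i\pi_{\sigma_i}\prod_{i<j}W(\sigma_i,\sigma_j)^{\mathbf G_{ij}}e^{-tW(\sigma_i,\sigma_j)/N}.$$
We write $\langle\cdot\rangle$ for its expectation and $(\sigma^\ell)_{\ell\ge1}$ for independent samples from it. The free energy is $F_N(t):=N^{-1}\mathbb E\log\mathcal Z$.

**Fixed points.** Let $\mathcal S=\mathcal S_q$ be the simplex of probability vectors on $[q]$, whose vertices we identify with the labels. Let $\mathcal M_+$ be the set of finite measures on $\mathcal S$, and $\mathcal M_\pi$ the set of probability measures with mean $\pi$. For $\mu\in\mathcal M_+$, consider the experiment in which a label $a\sim\pi$ is observed through a Poisson process on $\mathcal S$ with intensity $(Wy)_a\,\mu(\mathrm dy)$. For a list $\mathbf y=(y_1,\dots,y_k)$, set
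$$z^\mu_a(\mathbf y):=\pi_a\,e^{-\int(Wx)_a\,\mathrm d\mu(x)}\prod_{l\le k}(Wy_l)_a,\qquad Z^\mu:=\sum_az_a^\mu .$$
The law $\Gamma(\mu)\in\mathcal M_\pi$ of the posterior in this experiment, and its free energy $\psi(\mu)$, are given by
$$\int\varphi\,\mathrm d\Gamma(\mu)=\sum_{k\ge0}\frac1{k!}\int Z^\mu\,\varphi\Big(\frac{z^\mu}{Z^\mu}\Big)\mathrm d\mu^{\otimes k},\qquad\psi(\mu)=\sum_{k\ge0}\frac1{k!}\int Z^\mu\log Z^\mu\,\mathrm d\mu^{\otimes k}.\tag{1.1}$$
Both are weakly continuous in $\mu$. With $g(s):=s\log s-s$, we define
$$G_\nu(y):=\int g(x\cdot Wy)\,\mathrm d\nu(x),\qquad Q(\nu,\nu'):=\int G_\nu\,\mathrm d\nu',\qquad\mathcal P_{t,\mu}(\nu):=\psi(\mu+t\nu)-\frac t2Q(\nu,\nu).$$
A *fixed point at $(t,\mu)$* is a measure $\nu\in\mathcal M_\pi$ with $\nu=\Gamma(\mu+t\nu)$. The fixed points are critical points of $\mathcal P_{t,\mu}$, and they form a non-empty compact set (see Section 5). We denote by $f(t,\mu)$ the maximum of $\mathcal P_{t,\mu}$ over this set. We omit $\mu$ when it is zero.

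**Factors.** A map $\chi:[q]\to[r]$ is a *factor map* onto a model $(\bar\pi,\bar W)$ if, for all $a\in[q]$ and $\beta\in[r]$,
$$\sum_{b\in\chi^{-1}(\beta)}\pi_b=\bar\pi_\beta\qquad\text{and}\qquad\sum_{b\in\chi^{-1}(\beta)}W_{ab}\pi_b=\bar W_{\chi(a)\beta}\,\bar\pi_\beta .$$
We then call $(\bar\pi,\bar W)$ a *factor*. It is determined by $\chi$, so there are finitely many factors. The projection $\chi_*:\mathcal S_q\to\mathcal S_r$ and the lift $\chi^*:\mathcal S_r\to\mathcal S_q$ are the linear maps
$$(\chi_*x)_\beta:=\sum_{b\in\chi^{-1}(\beta)}x_b,\qquad(\chi^*\bar x)_a:=\frac{\pi_a}{\bar\pi_{\chi(a)}}\,\bar x_{\chi(a)} .$$

From now on we fix $t>0$, and the graph on $N$ vertices has parameter $t_N$, for an arbitrary sequence $t_N\to t$. We write $\|\cdot\|$ for the $\ell^1$ norm.

**Theorem 1.1.** *One can choose, as functions of $\mathbf G$, a factor $(\bar\pi,\bar W)$, points $\bar x_1,\dots,\bar x_N$ in its simplex, and a probability vector $(w_\chi)$ indexed by the factor maps onto $(\bar\pi,\bar W)$, such that for every $k\ge1$,*
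$$\lim_{N\to\infty}\frac1{N^k}\sum_{i_1,\dots,i_k}\mathbb E\,\Big\|\mathrm{Law}\big(\sigma^*_{i_1},\dots,\sigma^*_{i_k}\mid\mathbf G\big)-\sum_\chi w_\chi\,\chi^*\bar x_{i_1}\otimes\dots\otimes\chi^*\bar x_{i_k}\Big\|=0.\tag{1.2}$$
*Moreover, the Wasserstein distance from $\frac1N\sum_i\delta_{\bar x_i}$ to the set of fixed points of $(\bar\pi,\bar W)$ at $t$ tends to zero in probability.*

In particular there are at most $q^q$ pure states.

Let $\mathrm{Aut}$ be the group of permutations of $[q]$ that preserve $\pi$ and $W$. We say that the model has *no hidden symmetry* if any two factor maps $\chi,\chi'$ onto the same factor satisfy $\chi'=\chi\circ\theta$ for some $\theta\in\mathrm{Aut}$. This holds in each of the following cases:

- $q=2$, since factor maps are then constant or bijective;
- the entries of $W\pi$ are distinct, since factor maps are then bijective (and $\mathrm{Aut}$ is trivial);
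- $\pi$ is uniform and $W_{ab}$ depends only on whether $a=b$, since $\bar\pi$ then determines the sizes of the fibers.

Let $\mathcal D$ be the set of $t>0$ at which $t\mapsto f(t)$ is not differentiable. This function is convex by Proposition 5.1, so $\mathcal D$ is at most countable. We call a fixed point $\nu$ *optimal* if $\mathcal P_t(\nu)=f(t)$.

**Theorem 1.2.** *Let $t\notin\mathcal D$. There is exactly one optimal fixed point $\nu_t$ such that $G_{\nu_t}\ge G_\nu$ for every optimal $\nu$. Merging the labels $a,b$ for which $(Wx)_a=(Wx)_b$ holds $\nu_t$-almost everywhere defines a factor map $\chi_t$. In Theorem 1.1, one may take the factor to be the target of $\chi_t$, with $\frac1N\sum_i\delta_{\chi_t^*\bar x_i}\to\nu_t$ in probability.*

*If the model has no hidden symmetry, then the array $(\sigma^\ell_i)_{i,\ell}$ converges in finite-dimensional distributions under $\mathbb E\langle\cdot\rangle$ to the array generated as follows:*

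**S1** *draw $(x_i)_{i\ge1}$ i.i.d. with law $\nu_t$ and, independently, $(\theta_\ell)_{\ell\ge1}$ i.i.d. uniform in $\mathrm{Aut}$;*

**S2** *given these, draw the $\sigma_i^\ell$ independently, with $\theta_\ell(\sigma^\ell_i)$ of law $x_i$.*

For the two-community model of [10] and $t\notin\mathcal D$, no perturbation is therefore needed when the communities have different sizes. When they have the same size, it suffices to multiply each replica by an independent sign. We also obtain the best accuracy achievable from the graph alone.

**Corollary 1.3.** *If $t\notin\mathcal D$ and the model has no hidden symmetry, then*
$$\lim_{N\to\infty}\ \sup_{\hat\sigma=\hat\sigma(\mathbf G)}\mathbb E\max_{\theta\in\mathrm{Aut}}\frac1N\#\{i:\hat\sigma_i=\theta(\sigma_i^*)\}=\int\max_ax_a\,\mathrm d\nu_t(x).$$

The next result compares all small perturbations. Once a state has been selected by revealing a number of labels that diverges, however slowly, further side information is useless.

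**Theorem 1.4.** *Let $K_N\to\infty$, and let $Y_N$ be any random variables with $K_N+I(\sigma^*;Y_N\mid\mathbf G)=o(\sqrt N)$. Then*
$$\lim_{N\to\infty}\frac1N\sum_{i\le N}I\big(\sigma_i^*;Y_N\mid\mathbf G,\sigma^*_1,\dots,\sigma^*_{K_N}\big)=0 .$$
*If $t\notin\mathcal D$, the same holds with $o(N)$ in place of $o(\sqrt N)$.*

Factors and random weights cannot be removed from Theorem 1.1.

**Proposition 1.5.** *There is a three-community model with trivial automorphism group and the following property. For $t_N=t\in[1,2]\setminus\mathcal D$, the decomposition given by Theorem 1.2 consists of two distinct states. Their weights satisfy $\liminf\mathbb E\,w_+w_->0$, and $w_+w_-$ does not converge in probability to a constant.*

Two questions remain open. We do not determine the law of the weights in the presence of hidden symmetries, nor the law of the fixed point in Theorem 1.1 when $t\in\mathcal D$.

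### 1.3 Organization of the paper

Section 2 shows that revealing a few labels does not affect the prediction of edges. Section 3 derives equations for pairs of pure states. Section 4 solves these equations and proves Theorem 1.1 and the first part of Theorem 1.4. Section 5 selects the fixed point and completes the proofs of Theorems 1.2 and 1.4 and Corollary 1.3. Section 6 proves Proposition 1.5.

## 2 The graph as its own perturbation

In this section we split the posterior into pure states by conditioning on a few labels, and we show that these states all predict edges in the same way. Constants $c,C>0$ never depend on $N$.

We use two elementary facts. First, if $P$ is the law of a discrete pair $(X,Y)$ and $P'$ is a finite measure on the same space, the triangle inequality gives
$$\mathbb E\,\|P(\cdot\mid Y)-P'(\cdot\mid Y)\|\le2\|P-P'\|.\tag{2.1}$$
Undefined conditional laws may be chosen arbitrarily. Second, let $P_s$ be the law of $(\sigma^*,\mathbf G)$ with parameter $s$. For $s,s'$ in a compact subset of $(0,\infty)$, the relative entropy of $P_s$ with respect to $P_{s'}$ is at most $CN(s-s')^2$. By Pinsker's inequality,
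$$\|P_s-P_{s'}\|\le C\sqrt N\,|s-s'|.\tag{2.2}$$

For $K\le N/2$, let $\tau:=(\sigma_1^*,\dots,\sigma^*_K)$. Define $\mathcal Z^\tau$, $\langle\cdot\rangle^\tau$ and $F_N^K$ as before, with the prior conditioned on $\tau$. The probability of $\mathbf G$ given $\tau$ is $\mathcal Z^\tau\prod_{i<j}(s/N)^{\mathbf G_{ij}}/\mathbf G_{ij}!$, so
$$N\big(F_N^K(s)-F_N(s)\big)=I(\tau;\mathbf G)\in[0,K\log q].\tag{2.3}$$
Write $\mathsf W_{ij}:=W(\sigma_i,\sigma_j)$. Adding the edge $ij$ multiplies $\mathcal Z^\tau$ by $\langle\mathsf W_{ij}\rangle^\tau$, and $\partial_s\log\mathcal Z^\tau=-N^{-1}\sum_{i<j}\langle\mathsf W_{ij}\rangle^\tau$. Differentiating the sum over graphs term by term gives
$$\partial_sF^K_N(s)=\frac1{N^2}\sum_{i<j}\mathbb E\,g\big(\langle\mathsf W_{ij}\rangle^\tau\big).\tag{2.4}$$
Lowering $s$ amounts to deleting edges at random. Hence (2.4) is non-decreasing in $s$ by Jensen's inequality, and $F_N^K$ is convex.

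Set $b_N:=N$ if $F_N$ converges pointwise to a function that is differentiable at $t$, and $b_N:=\sqrt N$ otherwise.

**Lemma 2.1.** *If $K=o(b_N)$ and $t_N\to t$, then $\mathbb E\big(\langle\mathsf W_{N-1,N}\rangle^\tau-\langle\mathsf W_{N-1,N}\rangle\big)^2\to0$.*

*Proof.* Let $e(s)$ denote this expectation at parameter $s$. We have $\mathbb E[\langle\mathsf W_{ij}\rangle^\tau\mid\mathbf G]=\langle\mathsf W_{ij}\rangle$, and $g$ is strongly convex on $[0,\max W]$. By (2.4) and the exchangeability of the vertices outside $[K]$,
$$c\,e(s)\le\partial_sF_N^K(s)-\partial_sF_N(s).$$
If $b_N=N$, the convex functions $F_N^K$ and $F_N$ have the same limit by (2.3). Both derivatives at $t_N$ then converge to the derivative of this limit at $t$, and we are done.

In general, integrating the last display and using (2.3) gives $\int_{t_N}^{t_N+\delta}e(s)\,\mathrm ds\le CK/N$. By (2.1) and (2.2), $|e(s)-e(t_N)|\le C\sqrt N\delta$ on this interval when $\delta\le1$. Hence
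$$e(t_N)\le\frac{CK}{N\delta}+C\sqrt N\,\delta .$$
The choice $\delta=K^{1/2}N^{-3/4}$ yields $e(t_N)\le C(K/\sqrt N)^{1/2}$. ∎

Let $H(K)$ be the conditional entropy of $\sigma_N^*$ given $(\mathbf G,\tau)$. It is non-increasing in $K$ and lies in $[0,\log q]$. We call a sequence $K=K_N$ *admissible* if $K\to\infty$, $K=o(b_N)$, and $H(K)-H(K+k)\to0$ for every $k$. We write
$$x_i:=\mathrm{Law}(\sigma^*_i\mid\mathbf G,\tau)\in\mathcal S,\qquad\rho_N:=\frac1N\sum_{i\le N}\delta_{x_i}.$$
The mean of $\rho_N$ is a conditional expectation of the empirical law of the labels, so it converges to $\pi$ in probability. The following is the pinning lemma of [7, 16].

**Lemma 2.2.** *If $m_N\to\infty$ and $m_N=o(b_N)$, there is an admissible sequence with $m_N\le K_N\le2m_N$. For every admissible sequence and every $k$,*
$$\frac1{N^k}\sum_{i_1,\dots,i_k}\mathbb E\,\big\|\mathrm{Law}(\sigma^*_{i_1},\dots,\sigma^*_{i_k}\mid\mathbf G,\tau)-x_{i_1}\otimes\dots\otimes x_{i_k}\big\|\to0 .$$

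*Proof.* With $l=\lfloor\sqrt{m_N}\rfloor$, telescoping gives $K\in[m_N,2m_N]$ with $H(K)-H(K+l)\le C/l$. For distinct indices outside $[K]$, the expected relative entropy between the two laws in the statement is $\sum_{j<k}(H(K)-H(K+j))$. Such tuples form a fraction $1-o(1)$ of all tuples, so Pinsker's inequality concludes. ∎

The vector $\tau$ is only a device of the proofs. Averaging $\langle\cdot\rangle^\tau$ over the law of $\tau$ given $\mathbf G$ returns the unperturbed posterior exactly.

*Remark 2.3.* Theorems 1.1, 1.2 and 1.4 also hold when the edges are Bernoulli with means $p_{ij}=t_NW(\sigma^*_i,\sigma^*_j)/N$. Indeed, the probability that $\mathbf G$ is simple given $\sigma^*$ converges in probability to a positive constant. On this event the edges are Bernoulli with means $p_{ij}/(1+p_{ij})$, a change of relative entropy $O(1/N)$. The Bernoulli model is thus within $o(1)$ in total variation of ours conditioned on $\mathbf G$ being simple. This conditioning does not alter the posterior, so statements about the posterior that hold in probability transfer by (2.1). Theorem 1.4 is reduced to such a statement in (4.2).

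## 3 Cavity computation

In this section we derive equations for the joint empirical law of the marginals in two pure states. Put $d:=W\pi$. For a list $\mathbf y=(y_1,\dots,y_k)$ in $\mathcal S$, let
$$z_a(\mathbf y):=\pi_ae^{-td_a}\prod_{l\le k}(Wy_l)_a,\qquad Z(\mathbf y):=\sum_az_a(\mathbf y),\qquad B(\mathbf y):=\frac{z(\mathbf y)}{Z(\mathbf y)}.$$
Thus $z=z^{t\nu}$ for every $\nu\in\mathcal M_\pi$. Given a probability measure $\gamma$ on $\mathcal S^2$, we view a sample of $\gamma^{\otimes k}$ as a pair of lists $(\mathbf y,\mathbf y')$. For continuous $\varphi$, we set
$$T_\varphi(\gamma):=\sum_{k\ge0}\frac{t^k}{k!}\int\min\{Z(\mathbf y),Z(\mathbf y')\}\,\varphi\big(B(\mathbf y),B(\mathbf y')\big)\,\mathrm d\gamma^{\otimes k}.$$
This is a continuous function of $\gamma$. We say that $\gamma$ is *matched* if its marginals lie in $\mathcal M_\pi$ and

**M1** $Z(\mathbf y)=Z(\mathbf y')$ holds $\gamma^{\otimes k}$-almost everywhere, for every $k\ge0$;

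**M2** $\int\varphi\,\mathrm d\gamma=T_\varphi(\gamma)$ for every continuous $\varphi$.

By (1.1), both marginals of a matched measure are fixed points at $t$.

**Proposition 3.1.** *Let $K,K'$ be admissible. Given $\mathbf G$, sample $\tau$ and $\tau'$ independently from the posterior laws of the first $K$ and the first $K'$ labels. Let $(x_i)$ and $(x'_i)$ be the corresponding marginals. Then every subsequential limit in law of $\gamma_N:=\frac1N\sum_i\delta_{(x_i,x_i')}$ is almost surely matched.*

*Proof.* We first describe the effect of adding vertices, and then prove M1 and M2 in turn. We write $P\approx P'$ for $\|P-P'\|\to0$.

*Step 1: adding vertices.* Add $m\in\{1,2\}$ vertices with independent labels, keeping the edge rates $t_NW/N$. The resulting graph $\mathbf G^+$ is a block model with $N+m$ vertices and parameter $t_N(N+m)/N\to t$. We may ignore the event that two new vertices are adjacent, which has probability $O(1/N)$.

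Let $a_v$ be the label of a new vertex $v$, and $J_v$ the list of its neighbors, with multiplicity and in uniformly random order. Given $\mathbf G$ and $\sigma^*=\sigma$, the probability that $a_v=a$ and $J_v=(j_1,\dots,j_k)$ is
$$\frac{(t_N/N)^k}{k!}\,\pi_a\exp\Big(-\frac{t_N}N\sum_{j\le N}W(a,\sigma_j)\Big)\prod_{l\le k}W(a,\sigma_{j_l}).\tag{3.1}$$
For a list $J$ of length $k$, put $\lambda(J):=(t/N)^k/k!$. Write $\sigma_J$ and $x_J$ for the corresponding lists of labels and marginals. By the law of large numbers,
$$\mathrm{Law}\big(\sigma^*,\mathbf G,(a_v,J_v)_v\big)\approx\mathbb P(\sigma,\mathbf G)\prod_vz_{a_v}(\sigma_{J_v})\,\lambda(J_v).\tag{3.2}$$
The lists of length $k$ have total $\lambda$-mass $t^k/k!$, and $Z\le C^k$ on them. By dominated convergence, it is enough here and below to treat each length separately.

Let $i$ be an independent uniform element of $[N]$. Since $z$ is multilinear, Lemma 2.2 gives
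$$\mathrm{Law}\big(\mathbf G,\tau,i,\sigma^*_i,(a_v,J_v)_v\big)\approx\mathbb P(\mathbf G,\tau)\,\frac{x_i(\sigma_i)}N\prod_vz_{a_v}(x_{J_v})\,\lambda(J_v).\tag{3.3}$$
By (2.1), given $(\mathbf G^+,\tau)$, the labels of $i$ and of the new vertices are therefore asymptotically independent, with laws $x_i$ and $B(x_{J_v})$.

*Step 2: the likelihood of a neighborhood does not depend on the state.* Set $\bar Z(J):=\langle Z(\sigma_J)\rangle$, which does not involve $\tau$. We claim that for every $k$,
$$\varepsilon_k:=\frac1{N^k}\sum_{J\in[N]^k}\mathbb E\,|Z(x_J)-\bar Z(J)|\to0.\tag{3.4}$$
Take $m=1$, and let $Ji$ be the list $J$ followed by $i$. By (2.1), (3.3) and (3.2), the conditional expectations of $W(a_v,\sigma^*_i)$ given $(\mathbf G^+,\tau)$ and given $\mathbf G^+$ are respectively
$$\frac{Z(x_{J_vi})}{Z(x_{J_v})}\qquad\text{and}\qquad\frac{\bar Z(J_vi)}{\bar Z(J_v)},$$
up to errors that vanish in $L^1$. Here $0/0:=0$. Lemma 2.1, applied to $\mathbf G^+$, shows that their difference vanishes in $L^1$. Computing this $L^1$ norm with (3.3), we obtain for each $k$ that
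$$\frac1{N^{k+1}}\sum_{J\in[N]^k}\sum_{i\le N}\mathbb E\,\Big|Z(x_{Ji})-Z(x_J)\frac{\bar Z(Ji)}{\bar Z(J)}\Big|\to0 .$$
The ratio is at most $\max W$, so $\varepsilon_{k+1}\le(\max W)\,\varepsilon_k+o(1)$. Since $\varepsilon_0=0$, this proves (3.4). The same estimate holds for $x'$, with the same $\bar Z$, and M1 follows.

*Step 3: the joint fixed point equation.* Take $m=2$, and now sample $\tau,\tau'$ independently given $\mathbf G^+$. By (3.3) and (3.4),
$$\mathrm{Law}(\mathbf G^+,\tau')\approx\mathbb P(\mathbf G,\tau')\prod_v\bar Z(J_v)\lambda(J_v).$$
By (2.1), the law of $\tau'$ given $\mathbf G^+$ is thus asymptotically its law given $\mathbf G$. Using (3.3) and (3.4) again,
$$\mathrm{Law}(\mathbf G^+,\tau,\tau')\approx\mathbb P(\mathbf G)\,\mathbb P(\tau\mid\mathbf G)\,\mathbb P(\tau'\mid\mathbf G)\prod_v\min\{Z(x_{J_v}),Z(x'_{J_v})\}\,\lambda(J_v).\tag{3.5}$$

For $j\le N+2$, let $X_j$ be the value of $\varphi$ at the pair of marginals of $j$ given $(\mathbf G^+,\tau)$ and given $(\mathbf G^+,\tau')$. Let $\bar X$ be the average of the $X_j$, and put $A:=\int\varphi\,\mathrm d\gamma_N$. By Step 1, up to errors that vanish in probability,
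$$\bar X=A\qquad\text{and}\qquad X_v=\varphi\big(B(x_{J_v}),B(x'_{J_v})\big)\quad\text{for each new vertex }v.$$
Also $T_1(\gamma_N)\to1$, by (3.4) and because the mean of $\rho_N$ tends to $\pi$. Hence (3.5) gives
$$\mathbb E\,X_{N+1}X_{N+2}=\mathbb E\,T_\varphi(\gamma_N)^2+o(1),\qquad\mathbb E\,X_{N+1}\bar X=\mathbb E\,T_\varphi(\gamma_N)A+o(1).$$
The $X_j$ with $j>\max(K,K')$ are exchangeable, so both left sides equal $\mathbb E\bar X^2+o(1)=\mathbb EA^2+o(1)$. It follows that $\mathbb E(A-T_\varphi(\gamma_N))^2\to0$. Applying this to a countable dense set of functions $\varphi$ proves M2. ∎

## 4 Classification of the pure states

In this section we determine the matched measures and deduce the structure of the posterior. We use twice the following fact. If $u_1,\dots,u_n$ are distinct vectors in a Hilbert space, then
$$\sum_{\alpha\le n}c_\alpha u_\alpha^{\otimes k}=0\ \text{ for all }k\ge0\quad\Longrightarrow\quad c_1=\dots=c_n=0.\tag{4.1}$$
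To see this, choose $v$ whose inner products with the $u_\alpha$ are distinct, test against $v^{\otimes k}$, and invert a Vandermonde matrix.

For a fixed point $\nu$, let $\chi_\nu:[q]\to[r]$ be the map that merges $a$ and $b$ when $(Wx)_a=(Wx)_b$ holds $\nu$-almost everywhere. We number the classes in the order of their least elements.

**Lemma 4.1.** *Let $\nu$ be a fixed point at $t$. Then $\chi=\chi_\nu$ is a factor map, and $x=\chi^*\chi_*x$ for $\nu$-almost every $x$. The image $\bar\nu$ of $\nu$ under $\chi_*$ is a fixed point of the factor, and its support spans $\mathbb R^r$.*

*Proof.* Let $u_a\in L^2(\nu)$ be the function $x\mapsto(Wx)_a$. Both $u_a$ and $d_a=\int u_a\,\mathrm d\nu$ depend only on $\beta=\chi(a)$, and we also denote them by $u_\beta$ and $d_\beta$. Thus $z_a(\mathbf y)/\pi_a$ depends only on $\chi(a)$ for $\nu^{\otimes k}$-almost every $\mathbf y$. By (1.1), the equation $\nu=\Gamma(t\nu)$ then gives $x=\chi^*\chi_*x$ almost everywhere.

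If $c\in\mathbb R^r$ is orthogonal to the support of $\bar\nu$, then (1.1) gives $c\cdot\chi_*z(\mathbf y)=0$ almost everywhere. In other words,
$$\sum_\beta c_\beta\,\bar\pi_\beta e^{-td_\beta}\,u_\beta^{\otimes k}=0\quad\text{for all }k,\qquad\text{where }\bar\pi:=\chi_*\pi .$$
By (4.1), $c=0$, so the support spans $\mathbb R^r$.

If $\chi(a)=\chi(a')$, the linear form $\bar x\mapsto(W\chi^*\bar x)_a-(W\chi^*\bar x)_{a'}$ vanishes on this support, and hence everywhere. There is therefore a matrix $\bar W$ with
$$(W\chi^*\bar x)_a=(\bar W\bar x)_{\chi(a)}\qquad\text{for all }\bar x\text{ and }a.$$
On basis vectors, this is the defining property of a factor map. The matrix $\bar W_{\alpha\beta}=\chi^*e_\alpha\cdot W\chi^*e_\beta$ is symmetric. The same identity shows that $\chi_*z(\chi^*\bar y_1,\dots,\chi^*\bar y_k)$ is the function $z$ of the factor evaluated at $(\bar y_1,\dots,\bar y_k)$. Hence $\bar\nu$ is a fixed point of the factor. ∎

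**Proposition 4.2.** *Let $\gamma$ be matched, with first marginal $\nu$, and let $\chi=\chi_\nu$. There is a factor map $\chi'$ onto the same factor as $\chi$ such that $x'=\chi'^*\chi_*x$ for $\gamma$-almost every $(x,x')$.*

*Proof.* Let $u_a,u'_a\in L^2(\gamma)$ be the functions $(Wx)_a$ and $(Wx')_a$. Property M1 says that $\sum_a\pi_ae^{-td_a}(u_a^{\otimes k}-u_a'^{\otimes k})=0$ for all $k$. By (4.1),
$$\sum_a\pi_ae^{-td_a}\delta_{u_a}=\sum_a\pi_ae^{-td_a}\delta_{u'_a}$$
as measures on $L^2(\gamma)$. Since $d_a=\int u_a\,\mathrm d\gamma=\int u_a'\,\mathrm d\gamma$, multiplying both sides by the function $u\mapsto\exp(t\int u\,\mathrm d\gamma)$ gives
$$\sum_a\pi_a\delta_{u_a}=\sum_a\pi_a\delta_{u_a'}.$$
We can therefore define $\chi'$ by setting $\chi'(b):=\chi(a)$ whenever $u'_b=u_a$, and we have $\chi'_*\pi=\chi_*\pi=\bar\pi$.

Up to the numbering of the classes, $\chi'$ is the map associated with the second marginal of $\gamma$. By Lemma 4.1, it is a factor map onto some model $(\bar\pi,\bar W')$, and $x'=\chi'^*\chi'_*x'$ almost everywhere.

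By construction, $\chi_*z(\mathbf y)=\chi'_*z(\mathbf y')$ holds $\gamma^{\otimes k}$-almost everywhere. Property M2 with $\varphi(x,x')=\|\chi_*x-\chi'_*x'\|$ then shows that $\chi_*x=\chi'_*x'$ almost everywhere. Call this common value $\bar x$. The definition of $\chi'$ now reads $\bar W\bar x=\bar W'\bar x$ almost everywhere. The support of $\bar x$ spans $\mathbb R^r$, so $\bar W'=\bar W$. ∎

*Proof of Theorem 1.1.* Fix an admissible sequence $K$, and take $K'=K$. For a factor map $\chi$, let $\mathrm{Fix}_\chi$ be the set of fixed points at $t$ of its target. For arrays $x,x'\in\mathcal S^N$, set
$$\Delta_\chi(x,x'):=\mathrm{dist}\Big(\frac1N\sum_i\delta_{\chi_*x_i},\ \mathrm{Fix}_\chi\Big)+\min_{\chi'}\frac1N\sum_i\|x'_i-\chi'^*\chi_*x_i\|,$$
where $\chi'$ ranges over the factor maps with the same target as $\chi$. This is a bounded continuous function of the joint empirical measure of $(x,x')$.

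Given $\mathbf G$, draw independent copies $\tau,\tau^1,\dots,\tau^n$, with arrays of marginals $x,x^1,\dots,x^n$. Consider a subsequential limit in law of their joint empirical measure, and let $\nu$ be its first marginal. By Proposition 3.1, the limit for each pair $(x,x^\ell)$ is matched. By Lemma 4.1 and Proposition 4.2, the single choice $\chi=\chi_\nu$ makes all $n$ functions $\Delta_\chi(x,x^\ell)$ vanish at the limit. Therefore
$$\mathbb E\min_\chi\frac1n\sum_{\ell\le n}\Delta_\chi(x,x^\ell)\to0 .$$
For each of the finitely many $\chi$, this average is within $C/\sqrt n$ in $L^2$ of $\mathbb E[\Delta_\chi(x,x')\mid\mathbf G,\tau]$. Letting $N\to\infty$ and then $n\to\infty$, we get
$$\mathbb E\min_\chi\mathbb E[\Delta_\chi(x,x')\mid\mathbf G,\tau]\to0 .$$

For each $\mathbf G$, choose the pair $(\tau,\chi)$ that minimizes this conditional expectation. Take the target of $\chi$ as the factor, and set $\bar x_i:=\chi_*x_i$. These are functions of $\mathbf G$ alone, and they satisfy the last assertion of the theorem.

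Assign to each value of $\tau'$ a map $\chi'$ that attains the minimum in $\Delta_\chi(x,x')$, and let $(w_{\chi'})$ be the law of this map given $\mathbf G$. The posterior is the average over $\tau'$ of $\langle\cdot\rangle^{\tau'}$. By Lemma 2.2, we may replace the $k$-point marginals of $\langle\cdot\rangle^{\tau'}$ by $x'_{i_1}\otimes\dots\otimes x'_{i_k}$. We may then replace each $x'_i$ by $\chi'^*\bar x_i$, at an expected cost of at most $k\,\mathbb E\Delta_\chi=o(1)$. This proves (1.2). ∎

*Proof of Theorem 1.4.* We prove the statement assuming that $K+I(\sigma^*;Y\mid\mathbf G)=o(b_N)$. This gives the first part. It also gives the second part once Proposition 5.1 has shown that $b_N=N$ for $t\notin\mathcal D$.

*Step 1: revealing more labels.* Let $D$ denote relative entropy. For every factor map, $D(\chi^*\bar x\,\|\,\pi)=D(\bar x\,\|\,\bar\pi)$. Hence $D(x\|\pi)=D(x'\|\pi)$ almost everywhere under any matched measure. Since $\mathbb E\int D(x\|\pi)\,\mathrm d\rho_N$ equals the entropy of $\pi$ minus $H(K)$, up to $o(1)$, Proposition 3.1 gives $H(K')-H(K'')\to0$ for any two admissible sequences.

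Choose $m=o(b_N)$ with $K+I(\sigma^*;Y\mid\mathbf G)=o(m)$. Lemma 2.2 provides admissible sequences $K'\le K$ and $K''\ge K+m$. By monotonicity,
$$H(K)-H(K+m)\to0.\tag{4.2}$$

*Step 2: general side information.* Let $i_1,i_2,\dots$ be a uniformly random enumeration of $[N]\setminus[K]$, on which we condition. Let $V_l:=(\sigma^*_{i_1},\dots,\sigma^*_{i_{l-1}})$. The chain rule gives
$$\sum_{l\le m}I(\sigma^*_{i_l};Y\mid\mathbf G,\tau,V_l)\le I(\sigma^*;Y\mid\mathbf G),$$
so one of the terms is $o(1)$. For this $l$,
$$I(\sigma^*_{i_l};Y\mid\mathbf G,\tau)\le I(\sigma^*_{i_l};V_l\mid\mathbf G,\tau)+o(1)=H(K)-H(K+l-1)+o(1).$$
This tends to zero by (4.2). Since $i_l$ is uniform on $[N]\setminus[K]$, the proof is complete. ∎

## 5 Critical point selection

To identify the fixed point, we need the value of the free energy and its response to a small field. For $\mu=\sum_{m\le n}h_m\delta_{y_m}$, we enrich the model by observing each label through an independent copy of the experiment with intensity $\mu$. Each term of $\mathcal Z$ is multiplied by the corresponding likelihoods $z^\mu_{\sigma_i}/\pi_{\sigma_i}$. We denote the resulting free energy by $F_N(t,\mu)$, so that $F_N(0,\mu)=\psi(\mu)$.

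**Proposition 5.1.** *For every $t>0$, we have $F_N(t)\to f(t)$. For every finitely supported $\mu\in\mathcal M_+$, we have $\liminf F_N(t,\mu)\ge f(t,\mu)$.*

This is the value predicted in [9]. The limit was determined in [7, 11] in disassortative cases and in [22] for two symmetric communities. We need it for every model, so we give a proof. The upper bound is a cavity computation as in [2, 10]. The lower bound uses the Hamilton–Jacobi viewpoint of [11], together with Harris's correlation argument [13] and monotonicity properties whose analogues for binary symmetric channels appear in [14].

### 5.1 Monotonicity

We write $\nu\preceq\nu'$ if $\int\varphi\,\mathrm d\nu\le\int\varphi\,\mathrm d\nu'$ for every continuous convex $\varphi$. The law of a posterior marginal increases in this order when more is observed. Monotone sequences converge weakly, because differences of convex functions are dense among continuous functions. We also note that differentiating (1.1) along a segment of $\mathcal M_+$ gives
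$$\frac{\mathrm d}{\mathrm du}\psi(\mu+u\alpha)=Q\big(\Gamma(\mu+u\alpha),\alpha\big).\tag{5.1}$$

**Lemma 5.2.** *If $\nu\preceq\nu'$ and $\eta\preceq\eta'$, then $Q(\nu'-\nu,\eta'-\eta)\ge0$. If $U$ is a vector of independent real random variables and $\omega(U)\in\mathcal M_\pi$ is non-decreasing in each coordinate, then $\mathbb E\,Q(\omega,\omega)\ge Q(\mathbb E\omega,\mathbb E\omega)$.*

*Proof.* By continuity we may assume that $W$ has positive entries. The second derivative of $x\mapsto g(x\cdot Wy)$ in a direction $v$ is $(v\cdot Wy)^2/(x\cdot Wy)$, which is convex in $y$. Hence $G_{\eta'}-G_\eta$ is convex, and the first claim follows.

If $U$ has one coordinate and $U'$ is an independent copy, the first claim gives $\mathbb E\,Q(\omega(U)-\omega(U'),\omega(U)-\omega(U'))\ge0$, which is the second claim. In general, we integrate the coordinates one at a time. ∎

**Lemma 5.3.** *Fixed points exist at every $(s,\mu)$. If $\nu$ is a fixed point at $(s,\mu)$, then $f(s',\mu')\ge\mathcal P_{s',\mu'}(\nu)$ in each of two cases: $s'=s$ and $\mu'\ge\mu$, or $s'\le s$ and $\mu'=\mu$.*

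*Proof.* The map $\Theta(\eta):=\Gamma(\mu'+s'\eta)$ is non-decreasing on $\mathcal M_\pi$. Indeed, if $\eta\preceq\eta'$, Strassen's theorem [21] gives a coupling $(y,y')$ of these laws with $\mathbb E[y'\mid y]=y$. Take a Poisson process with intensity $s'(Wy')_a\,\eta'(\mathrm dy')$, and replace each point $y'$ by a sample of $y$ given $y'$. This operation does not use $a$, and it produces the intensity $s'(Wy)_a\,\eta(\mathrm dy)$. Iterating $\Theta$ from the least element $\delta_\pi$ therefore yields a fixed point.

In the first case of the statement $\Theta(\nu)\succeq\nu$, and in the second $\Theta(\nu)\preceq\nu$. Thus $\nu_j:=\Theta^j(\nu)$ is monotone and converges to a fixed point at $(s',\mu')$. Along $\eta_u:=(1-u)\nu_j+u\nu_{j+1}$, formula (5.1) gives
$$\frac{\mathrm d}{\mathrm du}\mathcal P_{s',\mu'}(\eta_u)=s'\,Q\big(\Theta(\eta_u)-\eta_u,\ \nu_{j+1}-\nu_j\big).$$
In the increasing case, $\eta_u\preceq\nu_{j+1}\preceq\Theta(\eta_u)$, so this is non-negative by Lemma 5.2. In the decreasing case both differences change sign, with the same conclusion. Hence $\mathcal P_{s',\mu'}(\nu_j)$ is non-decreasing in $j$. ∎

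### 5.2 The free energy

*Proof of Proposition 5.1.* We show that a smoothed free energy is an approximate supersolution of a Hamilton–Jacobi equation, compare it with $f$, and then prove the upper bound.

Fix $\varepsilon>0$. Choose points $y_1,\dots,y_n$ that include the support of $\mu$ and such that every $y\in\mathcal S$ has some $y_m$ with $\sup_x|g(x\cdot Wy)-g(x\cdot Wy_m)|\le\varepsilon$. For probability measures $\nu,\nu'$, we then have
$$Q(\nu,\nu)-Q(\nu',\nu')=\int(G_\nu-G_{\nu'})\,\mathrm d(\nu+\nu')\le2\max_m\,(G_\nu-G_{\nu'})(y_m)+4\varepsilon.\tag{5.2}$$

For $p=(s,h)\in\mathbb R_{\ge0}^{1+n}$, consider the model with parameter $s$, field $\mu_h:=\sum_mh_m\delta_{y_m}$, and $K$ revealed labels. Let $L(p):=N^{-1}\log\mathcal Z^\tau$ and $F^K_N(p):=\mathbb EL(p)$. Let $\rho$ be the empirical measure of the marginals, and set $\bar\rho_{K,p}:=\mathbb E\rho$. This measure is non-decreasing in $K$ and in each coordinate of $p$. Relations (2.3) and (2.4) remain valid, and the same computation gives
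$$\partial_{h_m}F_N^K(p)=G_{\bar\rho_{K,p}}(y_m).\tag{5.3}$$

*Step 1: concentration.* For bounded $p$, we have $\operatorname{Var}L\le C/N$. To see this, attach to each vertex $i$ its label and the Poisson clocks that generate its field observations and its edges to earlier vertices. The Efron–Stein inequality gives $\operatorname{Var}\log\mathcal Z^\tau\le\sum_i\mathbb E\log^2\xi_i$, where $\xi_i$ is the ratio of the partition functions with and without vertex $i$. This ratio is the conditional density of the observations involving $i$, given $\tau$ and the other observations. The reference measure gives mass at most $C^k/k!$ to configurations of $k$ observations, and $\xi_i\le C^k$ on them. Hence $\mathbb E\log^2\xi_i=\mathbb E\int\xi_i\log^2\xi_i\le C$.

Let $A:=G_\rho(y_m)$, and let $e_m$ be the direction of $h_m$. Let $X$ be the conditional expectation of $(L(p+\delta e_m)-L(p))/\delta$ given $\tau$ and the observations at $p$. Apply (5.3) with the posterior at $p$ in the role of the prior. Jensen's inequality then gives $X\ge A$. Therefore
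$$\mathbb E|A-\mathbb EA|\le\mathbb E|X-\mathbb EX|+2\,\mathbb E(X-A)\le\frac C{\delta\sqrt N}+2\big(G_{\bar\rho_{K,p+\delta e_m}}-G_{\bar\rho_{K,p}}\big)(y_m).$$
The last term averages to $O(\delta/\eta)$ over a cube of side $\eta$. Taking $\delta=N^{-1/4}$ shows that the average of $\mathbb E|A-\mathbb EA|$ over such a cube tends to zero.

*Step 2: smoothing.* Fix $\eta\in(0,1)$. Let $U$ be uniform on $[0,1]^{1+n}$, and let $K$ be independent and uniform on $\{0,\dots,\lfloor\sqrt N\rfloor\}$. Set
$$u(p):=\mathbb E\,F_N^K(p+\eta U),\qquad\omega_p:=\mathbb E\,\bar\rho_{K,p+\eta U}.$$
Then $|u-F_N|\le C(n+1)\eta+o(1)$ uniformly in $p$, and $\partial_{h_m}u=G_{\omega_p}(y_m)$.

By telescoping as in Lemma 2.2, the conditional mutual information between two unrevealed labels is $O(N^{-1/2})$ on average over $K$. Thus (2.4) equals $\frac12\mathbb EQ(\rho,\rho)+o(1)$ on average over $K$. Step 1 and (5.2) allow us to replace $\rho$ by its expectation at a cost of $2\varepsilon+o(1)$. Lemma 5.2, applied to $(K,U)$, then gives
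$$\partial_su(p)\ge\tfrac12Q(\omega_p,\omega_p)-2\varepsilon-o(1),\tag{5.4}$$
uniformly over bounded $p$.

*Step 3: comparison.* On $[0,t]\times\mathbb R^n_{\ge0}$, consider
$$\Phi(s,h):=f(s,\mu_h)-u(s,h)-6\varepsilon s-\varepsilon\sum_mh_m .$$
The function $f$ is upper semicontinuous by compactness. Both $f(s,\mu_h)$ and $u(s,h)$ stay within a constant of $\psi(\mu_h)$. So $\Phi$ attains its maximum at some $p=(s,h)$, in a bounded set that does not depend on $N$.

Suppose that $s>0$, and let $\nu$ be a fixed point attaining $f(s,\mu_h)$. By (5.1), the partial derivatives of $\mathcal P_{s,\mu_h}(\nu)$ in $h_m$ and in $s$ are $G_\nu(y_m)$ and $\frac12Q(\nu,\nu)$. We increase $h_m$, or decrease $s$, and use Lemma 5.3 with the maximality of $p$. This gives
$$G_\nu(y_m)\le G_{\omega_p}(y_m)+\varepsilon\quad\text{for all }m,\qquad\tfrac12Q(\nu,\nu)\ge\partial_su(p)+6\varepsilon .$$
The difference $\frac12Q(\nu,\nu)-\frac12Q(\omega_p,\omega_p)$ is then at most $3\varepsilon$ by (5.2), and at least $4\varepsilon-o(1)$ by (5.4). This is impossible for large $N$, so $s=0$.

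Since $f(0,\cdot)=\psi=F_N(0,\cdot)$, we deduce that
$$f(t,\mu)\le F_N(t,\mu)+C(n+1)\eta+\varepsilon\,(6t+\mu(\mathcal S))+o(1).$$
Letting $N\to\infty$, then $\eta\to0$, then $\varepsilon\to0$ proves the lower bound.

*Step 4: upper bound.* Take $t_N=tN/(N+1)$ and an admissible sequence $K=o(\sqrt N)$. Adding one vertex as in Section 3 produces the model with $N+1$ vertices and parameter $t$. It multiplies $\mathcal Z$ by a factor $\xi(J)$, which is the Gibbs average of (3.1), summed over $a$ and without the prefactor $(t_N/N)^k/k!$. For uniformly chosen lists of a fixed length, $\xi(J)-Z(x_J)\to0$ in probability, by the law of large numbers and (3.4). Hence
$$(N+1)F_{N+1}(t)-NF_N(t_N)=\mathbb E\sum_J\lambda(J)\,\xi(J)\log\xi(J)+o(1)=\mathbb E\,\psi(t\rho_N)+o(1).$$
By (2.1), (2.2) and (2.4), the derivative of $F_N$ varies by $o(1)$ on $[t_N,t]$. Lemmas 2.1 and 2.2 then give $N(F_N(t)-F_N(t_N))=\frac t2\mathbb EQ(\rho_N,\rho_N)+o(1)$. Altogether,
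$$(N+1)F_{N+1}(t)-NF_N(t)=\mathbb E\,\mathcal P_t(\rho_N)+o(1).\tag{5.5}$$
Every limit in law of $\rho_N$ is almost surely a fixed point, by Proposition 3.1. The right side of (5.5) is thus at most $f(t)+o(1)$, and summing over $N$ completes the proof. ∎

### 5.3 The limit law

*Proof of Theorem 1.2.* Since $t\notin\mathcal D$, Theorem 1.4 now holds with $o(N)$. The main task is to show that $\rho_N\to\nu_t$ in probability. Let $\rho$ be a subsequential limit in law of $\rho_N$.

*Step 1: $\rho$ is optimal.* By Theorem 1.4, all sequences with $K\to\infty$ and $K=o(N)$ give the same marginals, up to an error that vanishes on average.

Consider also a model with $N'\le N$ vertices, where $N'/N\to1$, and with a parameter tending to $t$. Build it from the same labels and Poisson clocks. The two graphs together are obtained from either one by observing additional Poisson edges of total rate $o(N)$. These carry $o(N)$ information. Theorem 1.4, applied to each model, shows that the distance between $\rho_N$ and $\rho_{N'}$ tends to zero in probability.

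The increments (5.5) are at most $f(t)+o(1)$, and their average over $[(1-\delta)N,N)$ tends to $f(t)$ for every $\delta\in(0,1)$. We can therefore choose $N'$ as above so that $\mathbb E\mathcal P_t(\rho_{N'})\to f(t)$. It follows that $\mathbb E\mathcal P_t(\rho)=f(t)$. Since $\rho$ is a fixed point, it is almost surely optimal.

*Step 2: $\rho$ dominates every optimal fixed point.* Let $\nu$ be optimal and let $y\in\mathcal S$. By Proposition 5.1, Lemma 5.3 and (5.1), as $h\downarrow0$,
$$\liminf_{N\to\infty}\frac{F_N(t,h\delta_y)-F_N(t)}h\ge\frac{\mathcal P_{t,h\delta_y}(\nu)-\mathcal P_t(\nu)}h\longrightarrow G_\nu(y).$$
By (5.3) and Jensen's inequality, the quotient on the left is at most $N^{-1}\sum_i\mathbb Eg(x_i^h\cdot Wy)$. Here $x_i^h$ is the marginal given the graph, $\tau$, and the field $h\delta_y$. Let $h=h_N$ tend to zero slowly. The field then carries $o(N)$ information, and Theorem 1.4 allows us to remove it. The choice of $t_N$ is immaterial by Step 1, so we obtain
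$$\mathbb EG_\rho(y)\ge G_\nu(y).$$
This holds for every optimal $\nu$, and in particular for almost every realization of $\rho$. Hence $G_\rho=\mathbb EG_\rho$ almost surely, and $G_\rho\ge G_\nu$ for every optimal $\nu$.

*Step 3: a fixed point $\nu$ is determined by $G_\nu$.* Since the mean of $\nu$ is $\pi$, homogeneity shows that $G_\nu$ determines $\int(y\cdot Wx)\log(y\cdot Wx)\,\mathrm d\nu(x)$ for all $y\in(0,\infty)^q$. Let $\mathbf 1=(1,\dots,1)$, and let $\hat\nu$ be the image of $(\mathbf 1\cdot Wx)\,\nu(\mathrm dx)$ under $x\mapsto Wx/(\mathbf 1\cdot Wx)$.

For $k\ge2$, the derivatives of order $k$ of this integral at $y=\mathbf 1$ are non-zero multiples of the moments of order $k$ of $\hat\nu$. The moments of orders $0$ and $1$ are fixed by $\pi$. Thus $G_\nu$ determines $\hat\nu$. By (1.1), $\nu=\Gamma(t\nu)$ depends only on $\hat\nu$, because $z$ is homogeneous of degree one in each $Wy_l$.

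Steps 1–3 show that $\nu_t$ exists, is unique, and is the limit in probability of $\rho_N$.

*Step 4: the weights.* The map $\chi_t=\chi_{\nu_t}$ is a factor map by Lemma 4.1. In the proof of Theorem 1.1, we may now fix $\chi=\chi_t$ and replace $\mathrm{Fix}_\chi$ by the single projection of $\nu_t$. This proves the first part of the theorem.

The posterior is exactly invariant under $\mathrm{Aut}$. Hence (1.2) remains true if we replace each $\chi$ by $\chi\circ\theta$ and average over $\theta\in\mathrm{Aut}$. If there is no hidden symmetry, the result is the uniform mixture over $\theta$ of the products of the vectors $(\chi_t\circ\theta)^*\bar x_i$. By exchangeability, the law of the replicas at $k$ fixed vertices is their law at $k$ distinct random vertices. This law converges to that given by S1–S2. ∎

*Proof of Corollary 1.3.* Let $\hat\sigma$ be an estimator and let $\theta\in\mathrm{Aut}$. By Lemma 2.2 with $k=2$, the fraction of vertices with $\hat\sigma_i=\theta(\sigma_i^*)$ equals $N^{-1}\sum_ix_i(\theta^{-1}\hat\sigma_i)+o(1)$ in probability. This is at most $\int\max_ax_a\,\mathrm d\rho_N+o(1)$, which gives the upper bound.

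Conversely, let $\hat\sigma_i$ be a most likely label under $\chi_t^*\bar x_i$. The proof of Theorem 1.1 shows that the array $(x_i)$ is close to $((\chi_t\circ\theta)^*\bar x_i)$ for some random $\theta\in\mathrm{Aut}$. For this $\theta$, the upper bound is attained in the limit. ∎

## 6 A hidden symmetry

In this section we prove Proposition 1.5. We start from two symmetric communities and split one of them into two unequal parts that are too similar to be recovered. Let
$$\pi=\Big(\frac12,\frac13,\frac16\Big),\qquad\bar\pi=\Big(\frac12,\frac12\Big),\qquad\bar W=\begin{pmatrix}9&1\\1&9\end{pmatrix},\qquad v=(0,1,-2).$$
Let $\chi_+$ and $\chi_-$ send $(1,2,3)$ to $(1,2,2)$ and to $(2,1,1)$ respectively. For a small $\varepsilon>0$, set
$$W_{ab}:=\bar W_{\chi_+(a)\chi_+(b)}+\varepsilon v_av_b .$$
Since $\pi\cdot v=0$, both $\chi_+$ and $\chi_-$ are factor maps onto $(\bar\pi,\bar W)$. Every other factor admits only one factor map, because the masses of the classes determine the classes. In particular, $\mathrm{Aut}$ is trivial.

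Put $s_i:=1$ if $\sigma_i=1$ and $s_i:=-1$ otherwise, and let $R:=N^{-1}\sum_is_i^1s_i^2$ be the overlap of two replicas.

*Proof of Proposition 1.5.* We first show that both states are present, and then that a single triangle changes their weights.

*Step 1: two states.* Given $s^*$, compare the law of $\mathbf G$ with its law in the model $(\bar\pi,\bar W)$. The second moment of the likelihood ratio is
$$\mathbb E\exp\Big(\frac{t\varepsilon^2}{9N}\sum_{i<j}\zeta_i\zeta_j\Big),\qquad\zeta_i:=v_{\sigma_i}v_{\sigma'_i},$$
where $\sigma,\sigma'$ are independent samples of the labels given $s^*$. The $\zeta_i$ are independent, centered and bounded by $4$. Bounding the sum by $\frac12(\sum_i\zeta_i)^2$ and using the sub-Gaussian estimate, we find that this moment is at most $(1-16t\varepsilon^2/9)^{-1/2}$. The laws of $(s^*,\mathbf G)$ in the two models are thus within $C\varepsilon$. By (2.1), so are the values of
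$$\mathbb E\langle R\rangle=\frac1N\sum_i\mathbb E\langle s_i\rangle^2\qquad\text{and}\qquad\mathbb E\langle R^2\rangle=\frac1{N^2}\sum_{i,j}\mathbb E\langle s_is_j\rangle^2 .$$

In the two-community model, the first quantity vanishes by symmetry. For the second, recall from [15, 18] that for edge probabilities $a/N$ and $b/N$ with $(a-b)^2>2(a+b)$, some estimator has overlap with $s^*$ bounded away from zero in absolute value, with high probability. This applies at $t=1$, and transfers to our graph after erasing multiplicities. By the Cauchy–Schwarz inequality and monotonicity in $t$, the second quantity is at least a constant $c>0$ for $t\in[1,2]$ and large $N$. In our model, therefore,
$$\mathbb E\langle R\rangle\le C\varepsilon,\qquad\mathbb E\langle R^2\rangle\ge c-C\varepsilon.\tag{6.1}$$

If the factor in Theorem 1.2 admitted only one factor map, then $R$ would converge to a constant. This contradicts (6.1) for small $\varepsilon$. The factor is thus $(\bar\pi,\bar W)$. Let $\bar\nu$ be the projection of $\nu_t$, and put $r_*:=\int(\bar x(1)-\bar x(2))^2\,\mathrm d\bar\nu$. By (1.2),
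$$\langle R^2\rangle=r_*^2+o(1),\qquad\langle R\rangle=r_*(w_+-w_-)^2+o(1)\tag{6.2}$$
in probability. Comparing with (6.1) gives $r_*^2\ge c/2$, so the two states are distinct. It also gives $\liminf\mathbb Ew_+w_->0$ for small $\varepsilon$.

*Step 2: random weights.* Suppose that $w_+w_-$ converges in probability to a constant, which must be positive. Then $w_+/w_-$ approaches a set $\{\kappa,1/\kappa\}$ with $\kappa\in(0,\infty)$, and $\langle R\rangle$ converges to a constant.

In the model with $N+3$ vertices, let $E$ be the event that the last three vertices span a triangle and have exactly one further edge, which joins $N+1$ to some $j\le N$. Let $X$ count the ordered triples of vertices that form such a pendant triangle. We have $\mathbb EX\ge c$. Comparing with the number of triangles gives $\mathbb EX^2\le C$. For any event $A$ that is invariant under relabeling the vertices,
$$\mathbb P(A\mid E)=\frac{\mathbb E[X\mathbf 1_A]}{\mathbb EX}\le C\,\mathbb P(A)^{1/2}.$$
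Hence $\langle R\rangle$ converges to the same constant given $E$.

All labels have the same expected degree. As in (3.2), and using (2.2), the law of $(\sigma^*,\mathbf G,j)$ on the first $N$ vertices given $E$ is therefore within $o(1)$ of the law proportional to $\mathbb P(\sigma,\mathbf G)\,\phi(\sigma_j)$, where
$$\phi(x):=\sum_a(M^3)_{aa}\,(Wx)_a,\qquad M:=W\,\mathrm{diag}(\pi).$$
By (2.1) and (1.2) with $k=2$, the second relation in (6.2) then holds given $E$ with $w_\pm$ replaced by weights proportional to $w_\pm\,\phi(\chi_\pm^*\bar x_j)$. The ratio of these new weights must also approach $\{\kappa,1/\kappa\}$. Since $\phi$ is bounded below, it follows that
$$\frac{\phi(\chi_+^*\bar x)}{\phi(\chi_-^*\bar x)}\in\{1,\kappa^2,\kappa^{-2}\}\qquad\text{for }\bar\nu\text{-almost every }\bar x.\tag{6.3}$$

The matrix $M$ acts as $\bar W/2$ on vectors that are constant on $\{2,3\}$, and $Mv=\varepsilon v$. With $m:=(M^3)_{11}$, this gives $(M^3)_{22}+(M^3)_{33}=m+\varepsilon^3$. The ratio in (6.3) is thus
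$$\frac{10m+\varepsilon^3(\bar W\bar x)_2}{10m+\varepsilon^3(\bar W\bar x)_1},$$
which is injective on $\mathcal S_2$. So $\bar\nu$ has at most three points in its support. However, since $r_*>0$, this support contains some $y\ne\bar\pi$. By the fixed point equation for the factor, it then contains $B(y,\dots,y)$ for lists of every length, and these points are distinct. This contradiction completes the proof. ∎
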